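# Co-located vs. Remote Control under Denial-of-Service: A High-Frequency Principle and the Exact Gap for Waves on Closed Manifolds

Claude

*Autonomous unpublished manuscript*

**Abstract.** A controller placed at the actuator withstands every Denial-of-Service (DoS) attack that leaves a positive fraction of the transmissions intact. We ask how much of this robustness is lost by a remote controller whose packets carry an input waveform of duration $H$. We assume state measurements, a known model and a shared channel. For every linear process on a Hilbert space with an admissible input operator, and all but countably many $H$, the best causal decay rate is determined by the uncontrollable part and by the dynamics modulo finite-dimensional errors. For wave equations on compact manifolds without boundary, with smooth damping and potential of arbitrary sign, we then compute the optimal rate and the DoS tolerance exactly for every $H$. The converse holds for nonlinear controllers, even if they know the attack in advance. One such process has a robustness gap that does not shrink as $H\to\infty$.

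## 1. Introduction

A feedback loop closed over a network can be attacked simply by blocking its packets. De Persis and Tesi (2015) described such DoS attacks by their average frequency and duration. These combine into one number $\theta$, which bounds the long-run fraction of lost transmissions.

Feng and Tesi (2017a) showed that a predictor co-located with the actuator stabilizes a finite-dimensional process whenever $\theta<1$. Feng and Tesi (2017b) then moved the controller across the network and gave the actuator a buffer, as in packetized predictive control (Quevedo and Nešić, 2011). They bounded the resulting robustness gap by a quantity that vanishes as the prediction horizon grows. Their condition is only sufficient. It does not tell when a short horizon really costs robustness, or how much.

Later work does not settle this question. Liu et al. (2021) use deadbeat inputs with fast actuator sampling in finite dimension. Jungers et al. (2016) characterize controllability when the input may depend on the whole loss pattern. Wakaiki (2024) gives sufficient conditions for infinite-dimensional systems with quantization and packet loss.

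The closest results concern intermittent damping. Martinez and Vancostenoble (2002) and Hante et al. (2012) observed that a travelling wave can avoid a damper that is switched on and off. Le Rousseau et al. (2017) extended the geometric control condition of Bardos et al. (1992) to time-dependent regions. Kleinhenz (2022, 2023) obtained sharp conditions for decay under time-dependent damping. These works treat dissipative systems, or control on a schedule known in advance. Under DoS the process may be unstable and the schedule is revealed only as time passes.

This paper makes two contributions.

1. For a general linear process, we show that finite-dimensional errors can be removed causally, at the price of an arbitrarily small increase of the horizon (Theorem 1). The gap is thus a high-frequency effect.
2. For waves on closed manifolds, however unstable, we determine the optimal decay rate and the exact gap (Theorem 2). The attacker wins precisely when it can keep the buffer empty during every passage of one non-decaying ray through the actuated region.

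Theorem 1 plays the role that compactness–uniqueness arguments play in exact controllability (Bardos et al., 1992; Duprez and Olive, 2018). Its proof eliminates fictitious inputs by differentiation, an idea used for other purposes by Coron and Lissy (2014).

### 1.1 Notation

Hilbert spaces are complex. Real processes are covered by complexifying and taking real parts. The essential norm $\|P\|_e$ is the distance from $P$ to the finite-rank operators. The letter $C$ denotes constants that may change from line to line and do not depend on the attack realization.

## 2. Framework and paper outline

### 2.1 Process dynamics and network

Consider
$$\dot x=Ax+Bu+d,\qquad y=x+n,\qquad x(0)=x_0, \tag{1}$$
with state in a Hilbert space $X$, input in a Hilbert space $U$, disturbance $d$ and noise $n$. The operator $A$ generates a strongly continuous semigroup $S(t)$.

The operator $B$ maps $U$ boundedly into the extrapolation space $X_{-1}$ and is admissible (Tucsnak and Weiss, 2009, Ch. 4). Thus solutions are continuous in $X$ and, for $d=0$,
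$$\sup_{[0,t]}\|x\|\le C_t\big(\|x_0\|+\|u\|_{L^2(0,t)}\big).$$
This includes all bounded $B$ and the usual well-posed boundary actuators.

Transmissions are attempted at the times $k\Delta$. The channel is shared, so a measurement and the command computed from it succeed or fail together. The successful times are $z_0<z_1<\cdots$.

### 2.2 Denial-of-Service: assumptions

An attempt fails when it falls in one of the DoS intervals $\{h_i\}\cup[h_i,h_i+\tau_i)$. An interval with $\tau_i=0$ is a *pulse*. For all $t\ge\tau\ge0$ we require the following.

**Assumption 1.** At most $\eta+(t-\tau)/\tau_D$ DoS intervals start in $[\tau,t)$.

**Assumption 2.** The total DoS time in $[\tau,t]$ is at most $\kappa+(t-\tau)/T$.

Here $\eta,\kappa\ge0$, $\tau_D>0$, $T\in(1,\infty]$, and
$$\theta:=\frac1T+\frac{\Delta}{\tau_D}<1 .$$
An interval of length $s$ contains at most $s/\Delta+1$ attempts. Hence, among any $l$ consecutive attempts,
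$$\#\{\text{failures}\}\le \kappa/\Delta+\eta+2+\theta l. \tag{2}$$
In particular $z_0\le G$ and $\Delta\le z_{m+1}-z_m\le G$ for some finite $G$. We move the time origin to $z_0$, which only affects constants.

Let $\mathcal Z$ be the set of sequences $z=(z_m)$ with $z_0=0$ whose finite initial segments are each produced by some DoS signal satisfying Assumptions 1 and 2. We call them *patterns*. The set $\mathcal Z$ is compact in the product topology and invariant under the shift $z\mapsto(z_{m+1}-z_1)_m$. It has finitely many initial segments of each length.

### 2.3 Control objective

The loop is *stable* if, for every pattern and every $x_0$, bounded $d,n$ give bounded $x,u$, and vanishing $d,n$ give vanishing $x,u$. The size of the input at time $t$ is measured by $\|u\|_{L^2(t,t+1)}$. The controller may depend on $\eta,\kappa,\tau_D,T$.

### 2.4 Previous work and paper outline

For $X=\mathbb R^n$ and fast enough actuator sampling, Feng and Tesi (2017b) prove stability when the horizon $H$ satisfies
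$$H>\frac{\omega_2}{\omega_1+\omega_2}(Q+\Delta),\qquad Q:=\frac{\kappa+\eta\Delta}{1-\theta}, \tag{3}$$
where $\omega_1,\omega_2$ are decay and growth rates of a Lyapunov function.

Section 3 defines the optimal rate $\lambda(H)$ and the tolerance $\theta^*(H)$ over all controllers. Section 4 reduces $\lambda(H)$ to a high-frequency quantity and evaluates it for waves. Section 5 gives explicit cases. In one of them, a horizon proportional to $Q$, as in (3), is necessary.

## 3. Remote control architecture

At $z_m$ the actuator receives a waveform for $[z_m,z_m+H)$ and a value to hold afterwards. A new packet overwrites the old one. We limit the duration of the waveform and place no limit on its resolution.

Accordingly, an input is *$H$-feasible* for $z$ if it is constant on each
$$I_m:=[z_m+H,\,z_{m+1}).$$
The co-located architecture is the case $H=\infty$.

A family of inputs indexed by $z\in\mathcal Z$ is *causal* if its restriction to $[0,t]$ depends only on those $z_m$ with $z_m\le t$. A *policy with horizon $H$* assigns to each $x_0$ a causal family of $H$-feasible inputs with $\|u\|_{L^2(0,t)}\le C_t\|x_0\|$. It need not be linear or continuous in $x_0$.

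A policy *achieves the rate* $\lambda\in\mathbb R$ if, for $d=0$ and some $M$,
$$\|x(t)\|+\|u\|_{L^2(t,t+1)}\le Me^{\lambda t}\|x_0\|\qquad\text{for all }t,\ x_0,\ z. \tag{4}$$
Let $\lambda(H)$ be the infimum of the achievable rates. Any deterministic causal controller that satisfies (4) for $d=n=0$ induces such a policy.

**Remark 1.** Conversely, every policy can be implemented with packets. At $z_m$, take the continuation of $(z_0,\dots,z_m)$ with the latest $z_{m+1}$, and send the input prescribed for it on $[z_m,z_{m+1})$. By causality this input is correct for every other continuation until the next packet arrives.

If (4) holds with $\lambda<0$, choose $N$ with $Me^{\lambda N\Delta}\le1/2$. Restart the policy at each time $s_i=z_{iN}$, with $y(s_i)$ as initial state. By linearity of (1),
$$\|x(s_{i+1})\|\le\tfrac12\|x(s_i)\|+C\sup_{[s_i,s_{i+1}]}(\|d\|+\|n\|).$$
Between restarts, $x$ and $u$ are bounded by a constant times the right-hand side. So $\lambda(H)<0$ gives a stable loop. ∎

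The *tolerance* $\theta^*(H)$ is the supremum of the $\bar\theta\in[0,1]$ such that $\lambda(H)<0$ for all DoS parameters with $\theta<\bar\theta$. If the process is exponentially stabilizable without DoS, then $\theta^*(\infty)=1$, because the DoS-free input is feasible for every pattern. The *robustness gap* is then $1-\theta^*(H)$.

## 4. Main results

### 4.1 Key lemmas

Let $\mathcal R$ be the closure of the set of states reachable from zero without DoS, and let $\Pi$ be the orthogonal projection onto $\mathcal R$. For $d=0$ and any input,
$$(I-\Pi)x(t)=(I-\Pi)S(t)x_0. \tag{5}$$
The *uncontrollable rate* is
$$\lambda_u:=\inf\{\lambda:\|(I-\Pi)S(t)\|=O(e^{\lambda t})\}.$$
It equals $-\infty$ when $\mathcal R=X$.

Next we disregard finite-dimensional errors. Put
$$\varepsilon_N(\lambda,H):=\inf\ \sup_{z\in\mathcal Z,\ x_0\ne0}\ e^{-\lambda z_N}\,\frac{\operatorname{dist}(x(z_N),F)}{\|x_0\|},$$
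where the infimum runs over policies with horizon $H$ and finite-dimensional subspaces $F\subseteq X$. The *essential rate* is
$$\lambda_e(H):=\inf\{\lambda:\ \varepsilon_N(\lambda,H)\to0\text{ as }N\to\infty\}.$$

In this subsection, fix $0<H'<H\le\infty$ and a real number $\lambda>\max\{\lambda_e(H'),\lambda_u\}$. The first lemma achieves the rate $\lambda$ with the help of fictitious jumps of the state.

**Lemma 1.** Let $Y\subseteq X$ be a subspace whose closure contains $\mathcal R$. There are $N$, $C$ and a finite-dimensional $F\subseteq Y$ with the following property. Write $s_i=z_{iN}$. For every $\zeta_0\in X$ there are causal $H'$-feasible inputs $v$, and vectors $f_i\in F$ depending only on $\zeta_0,z_0,\dots,z_{iN}$, such that the solution of
$$\dot\zeta=A\zeta+Bv,\qquad \zeta(0)=\zeta_0,\qquad \zeta(s_i)=\zeta(s_i^-)-f_i\quad(i\ge1)$$
satisfies, for all $i\ge0$,
$$\sup_{[s_i,s_{i+1})}\|\zeta\|+\|v\|_{L^2(s_i,s_{i+1})}+\|f_{i+1}\|\le C\,2^{-i}e^{\lambda s_i}\|\zeta_0\|. \tag{6}$$

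*Proof.* By (5) and the choice of $\lambda$, for large $N$ there are a policy with horizon $H'$ and a finite-dimensional $F_0$ such that both $\operatorname{dist}(x(z_N),F_0)$ and $\|(I-\Pi)x(z_N)\|$ are at most $\frac18e^{\lambda z_N}\|x_0\|$. Fix such an $N$.

Let $p$ be the orthogonal projection of $x(z_N)$ onto $F_0$. Then $\|p\|\le C\|x_0\|$ and
$$\|x(z_N)-\Pi p\|\le\tfrac14e^{\lambda z_N}\|x_0\|.$$
The map $\Pi|_{F_0}$ is a norm limit of linear maps $J:F_0\to Y$. Since $z_N\le NG$, a close enough $J$ gives, with $F=JF_0$,
$$\operatorname{dist}(x(z_N),F)\le\tfrac12e^{\lambda z_N}\|x_0\|.$$

On $[s_i,s_{i+1})$ apply this policy to $\zeta(s_i)$ and the shifted pattern. Let $f_{i+1}$ be the orthogonal projection of $\zeta(s_{i+1}^-)$ onto $F$. By induction $\|\zeta(s_i)\|\le2^{-i}e^{\lambda s_i}\|\zeta_0\|$, and (6) follows. ∎

Call $\xi\in X$ *good* if some causal family of $H$-feasible inputs gives, from $x_0=\xi$ and for all $t$ and $z$,
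$$\|x(t)\|+\|u\|_{L^2(t,t+1)}\le M_\xi e^{\lambda t}.$$
The good states form a linear subspace $\mathcal G$. The next lemma turns the jumps into true inputs.

**Lemma 2.** $\mathcal G$ is dense in $X$.

*Proof.* **Step 1: choice of the jumps.** Take a real $\beta$ above the growth bound of $S$, and set $R=(\beta-A)^{-1}$. The operator $RB:U\to X$ is bounded. Let $Y$ be the span of the ranges of $R^jB$, $j\ge1$.

Suppose $\phi\perp Y$. For each $\bar u\in U$, the analytic function $s\mapsto\langle(s-A)^{-1}B\bar u,\phi\rangle$ vanishes at $\beta$ with all its derivatives. It therefore vanishes on a right half-plane. Taking Laplace transforms shows that $\phi$ is orthogonal to every reachable state. Hence $\overline Y\supseteq\mathcal R$.

Apply Lemma 1 to this $Y$. As $F$ is finite-dimensional, there are an integer $k$ and linear maps $V_j:F\to U$ with
$$f=\sum_{j=1}^kR^jBV_jf\qquad(f\in F).$$

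**Step 2: causal smoothing.** Fix $\xi\in X$ and $0<\delta<H-H'$. Let $\zeta,v,f_i$ be given by Lemma 1 for $\zeta_0=S(\delta)R^k\xi$. Extend them to $[-\delta,0)$ by $\zeta(t)=S(t+\delta)R^k\xi$ and $v=0$.

Take a smooth $\varphi\ge0$ with integral one and compact support in $(0,\delta)$. For $t\ge0$ define
$$\tilde\zeta=\varphi*\zeta,\qquad\tilde v=\varphi*v,\qquad\nu_j(t)=-\sum_{i\ge1}\varphi(t-s_i)V_jf_i .$$
These functions are smooth. Convolving the equation of $\zeta$, including its jumps, gives in $X_{-1}$
$$(\partial_t-A)\tilde\zeta=B\tilde v+\sum_{j=1}^kR^jB\nu_j. \tag{7}$$

**Step 3: elimination of the fictitious inputs.** Let $D=\beta-\partial_t$. Since $\partial_t-A=(\beta-A)-D$, every smooth $U$-valued $g$ satisfies
$$(\partial_t-A)R^lBg=R^{l-1}Bg-R^lBDg\qquad(l\ge1). \tag{8}$$
Define
$$x=D^k\tilde\zeta+\sum_{j=1}^k\sum_{l=1}^jR^lBD^{k-j+l-1}\nu_j,\qquad u=D^k\tilde v+\sum_{j=1}^kD^{k-j}\nu_j .$$
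By (8), applying $\partial_t-A$ to the inner sum over $l$ gives a telescoping sum equal to $BD^{k-j}\nu_j-R^jBD^k\nu_j$. Adding $D^k$ applied to (7), we get $(\partial_t-A)x=Bu$. So $x$ is a true solution of (1) with $d=0$.

Near $t=0$ the $\nu_j$ vanish, and $\tilde\zeta$ involves only the extension of $\zeta$ to $[-\delta,0)$. There $D$ acts as $\beta-A$. Hence
$$x(0)=\xi_\delta:=\int_0^\delta\varphi(s)S(\delta-s)\xi\,ds .$$

**Step 4: verification.** The values $x(t)$ and $u(t)$ involve only $\zeta$, $v$ and the jumps on $[t-\delta,t]$. Thus $u$ is causal. Moving all derivatives onto $\varphi$ and using (6) gives $\|x(t)\|+\|u(t)\|\le C_\delta e^{\lambda t}\|\xi\|$.

If $t\in I_m$, then $[t-\delta,t]\subset[z_m+H',z_{m+1})$. On this interval $v$ is constant and no jump occurs. So $u$ is constant on $I_m$.

Therefore $\xi_\delta\in\mathcal G$. Finally, $\xi_\delta\to\xi$ as $\delta\to0$. ∎

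### 4.2 General linear processes

**Theorem 1.** For every process (1), all DoS parameters with $\theta<1$, and $0<H'<H\le\infty$,
$$\max\{\lambda_e(H),\lambda_u\}\ \le\ \lambda(H)\ \le\ \max\{\lambda_e(H'),\lambda_u\}.$$
In particular, $\lambda(H)=\max\{\lambda_e(H),\lambda_u\}$ for all but countably many $H$.

*Proof.* The lower bound follows from (5) and from the choice $F=\{0\}$.

For the upper bound, fix $\lambda$ as in Section 4.1. By Lemma 2 we may apply Lemma 1 a second time, now with $Y=\mathcal G$ and $\zeta_0=x_0$. Choose good inputs for a basis of $F$ and extend linearly. Each $f\in F$ then has causal $H$-feasible inputs $u^f$ and trajectories $x^f$ that satisfy (4) with a common $M$.

Instead of discarding $f_i$ at time $s_i$, let it evolve under its own input, using the pattern shifted to $s_i$:
$$x(t)=\zeta(t)+\sum_{i\ge1:\ s_i\le t}x^{f_i}(t-s_i),\qquad u(t)=v(t)+\sum_{i\ge1:\ s_i\le t}u^{f_i}(t-s_i).$$
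The jumps cancel, so $x$ solves (1) from $x_0$. The input is causal and $H$-feasible. By (6),
$$\|x(t)\|\le Ce^{\lambda t}\|x_0\|+C\sum_{i\ge1}e^{\lambda(t-s_i)}\,2^{-i}e^{\lambda s_i}\|x_0\|\le Ce^{\lambda t}\|x_0\|.$$
The same estimate holds for $\|u\|_{L^2(t,t+1)}$. Thus $\lambda$ is achieved.

The last claim holds because $\lambda_e$ is monotone in $H$. ∎

**Corollary 1.**

(i) If $\lambda_u<0$ and $\|S(t)\|_e<1$ for some $t>0$, then $\theta^*(H)=1$ for every $H>0$.

(ii) If $E$ is compact on $X$, then $(A,B)$ and $(A+E,B)$ have the same $\lambda_e$. If $\mathcal R=X$ for both, they have the same $\lambda(H)$ for all but countably many $H$.

*Proof.* In (i), $\|S(t)\|_e$ decays exponentially. The zero policy then gives $\lambda_e(H')<0$ for every $H'$.

In (ii), apply one policy to both processes. The states differ by $\int_0^te^{(t-s)(A+E)}Ex(s)\,ds$. For $t\le NG$, the integrand divided by $\|x_0\|$ stays in a fixed compact set, and hence so does the integral divided by $\|x_0\|$. A compact set lies arbitrarily close to a finite-dimensional subspace. So the two processes have the same $\varepsilon_N$. ∎

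Part (i) covers stabilizable processes whose semigroup is eventually compact. These include finite-dimensional systems, parabolic equations on bounded domains and retarded delay equations. For them the duration of the horizon causes no gap. We now turn to processes for which it does.

### 4.3 Waves: behavior within the prediction horizon

Let $\mathcal M$ be a smooth, compact, connected Riemannian manifold without boundary, with Laplacian $\nabla^2$. Consider
$$\partial_t^2w=\nabla^2w-qw+2a\,\partial_tw+bu, \tag{9}$$
with $x=(w,\partial_tw)\in X=H^1(\mathcal M)\times L^2(\mathcal M)$ and $U=L^2(\mathcal M)$. The coefficients $a,b,q$ are smooth, real and of arbitrary sign. The actuated region $\Omega=\{b\ne0\}$ is assumed nonempty.

A *ray* $\gamma$ is a unit-speed geodesic. Its *growth rate* is
$$\bar a(\gamma):=\limsup_{t\to\infty}\frac1t\int_0^ta(\gamma(s))\,ds .$$
A pattern $z$ *shields* $\gamma$ if $\gamma(t)\notin\Omega$ for all $t\in\bigcup_m(z_m,z_m+H)$. A ray is *shielded* if some $z\in\mathcal Z$ shields it.

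Let $\Lambda=(1-\nabla^2)^{1/2}$, and let $\mathcal A$ be the norm closure of the classical pseudodifferential operators of order zero on $L^2(\mathcal M)$. Identify the cosphere bundle with the compact space $\Gamma$ of rays. We use three standard facts (Taylor, 1981).

- **(F1)** The principal symbol extends to a $*$-homomorphism $\sigma:\mathcal A\to C(\Gamma)$, and $\|P\|_e=\max|\sigma(P)|$.
- **(F2)** (Egorov) For a smooth function $c$, the operator $e^{-it\Lambda}ce^{it\Lambda}$ lies in $\mathcal A$ and has symbol $\gamma\mapsto c(\gamma(t))$. This fixes the orientation of the rays.
- **(F3)** For each $\gamma$ there are unit vectors $e_j\rightharpoonup0$ with $\|Pe_j-\sigma(P)(\gamma)e_j\|\to0$ for all $P\in\mathcal A$.

We norm $X$ by $\|\Lambda w\|^2+\|\partial_tw\|^2$ and use the unitary coordinates $w_\pm=(\partial_tw\pm i\Lambda w)/\sqrt2$. The next lemma is classical in substance (Rauch and Taylor, 1975; Sjöstrand, 2000).

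**Lemma 3.** In (9), set $u=0$ and replace $a$ by a real $c(t,\cdot)$ that is smooth in space and piecewise constant in time. The propagator $S_c(t)$ from time $0$ to time $t$ differs by a compact operator from
$$\operatorname{diag}\big(e^{it\Lambda}P_+(t),\ e^{-it\Lambda}P_-(t)\big),$$
where $P_\pm(t)$ are invertible in $\mathcal A$ with symbols $\exp\int_0^tc(s,\gamma(\pm s))\,ds$. Consequently
$$\|S_c(t)\|_e=\max_{\gamma\in\Gamma}\ \exp\int_0^tc(s,\gamma(s))\,ds .$$

*Proof.* See Appendix A. ∎

**Lemma 4.** Let $\lambda\in\mathbb R$. If $\bar a(\gamma)<\lambda$ for every shielded ray, then $\lambda_e(H')<\lambda$ for some $H'\in(0,H)$.

*Proof.* Choose $0<H_j<H$ increasing to $H$. Let policy $j$ generate the input $u=-2jb\,\partial_tw$ on $\bigcup_m[z_m,z_m+H_j)$ and $u=0$ elsewhere. Its propagator is $S_c$, with $c=a-jb^2$ on these intervals and $c=a$ elsewhere.

On the compact space $\mathcal Z\times\Gamma$, let $\Theta$ be the continuous map that shifts $z$ and advances $\gamma$ by the time $z_1$. Define the continuous functions
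$$g_0=\int_0^{z_1}\big(a(\gamma(t))-\lambda\big)dt,\qquad p_j=\int_0^{\min\{H_j,z_1\}}b(\gamma(t))^2dt,\qquad g_j=g_0-jp_j .$$
Write $\Sigma_Ng=\sum_{i<N}g\circ\Theta^i$. By Lemma 3,
$$e^{-\lambda z_N}\|S_c(z_N)\|_e\le\exp\big(\max\Sigma_Ng_j\big). \tag{10}$$
The limit $m_j=\lim_NN^{-1}\max\Sigma_Ng_j$ exists by subadditivity. A weak limit of empirical measures of maximizing orbits is an invariant probability measure $\mu_j$ with $\int g_j\,d\mu_j=m_j$.

Suppose that $m_j\ge0$ for all $j$. Then $\int g_0\,d\mu_j\ge0$, and for $l\le j$,
$$\int p_l\,d\mu_j\le\int p_j\,d\mu_j\le\frac{\max g_0}{j}.$$
A weak limit point $\mu$ of the $\mu_j$ is invariant and satisfies $\int g_0\,d\mu\ge0$ and $\int p_l\,d\mu=0$ for all $l$. The latter implies that $z$ shields $\gamma$ for $\mu$-almost every pair $(z,\gamma)$. By Birkhoff's theorem, one such pair has $\lim N^{-1}\Sigma_Ng_0\ge0$. For this pair $\bar a(\gamma)\ge\lambda$, contrary to the hypothesis.

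So $m_j<0$ for some $j$. For fixed $N$ there are finitely many operators $S_c(z_N)$. Approximate each by a finite-rank operator, and let $F$ be the sum of the ranges. This shows that
$$\varepsilon_N(\lambda',H_j)\le\max_z e^{-\lambda'z_N}\|S_c(z_N)\|_e\qquad\text{for every }\lambda'.$$
With (10) and $z_N\le NG$, we get $\lambda_e(H_j)\le\lambda+m_j/G<\lambda$. ∎

### 4.4 Waves: behavior along shielded rays

Fix $z\in\mathcal Z$ and $L>0$. For $\psi\in X$, write $\psi(t)=S(L-t)^*\psi$. Every solution satisfies
$$\langle x(L),\psi\rangle=\langle x_0,\psi(0)\rangle+\int_0^L\langle Bu+d,\psi(t)\rangle\,dt. \tag{11}$$
Let $r_L(\psi)$ be the supremum of $\big|\int_0^L\langle Bu,\psi(t)\rangle dt\big|$ over the $H$-feasible $u$ with $\|u\|_{L^2(0,L)}\le1$. The next lemma uses solutions concentrated on a ray, an idea that goes back to Ralston (1969).

**Lemma 5.** If $z$ shields $\gamma$, there are unit vectors $\psi_j$ such that $r_L(\psi_j)\to0$ and
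$$\|\psi_j(t)\|\to\exp\int_t^La(\gamma(s))\,ds\qquad(0\le t\le L).$$

*Proof.* Take $\psi_j=(e^{iL\Lambda}e_j,0)$ with $e_j$ from (F3). Then $\psi_j\rightharpoonup0$. Since $S(L-t)=S(L)S(t)^{-1}$, Lemma 3 and (F3) give
$$\psi_j(t)=\Big(e^{it\Lambda}\big(P_+(L)P_+(t)^{-1}\big)^*e_j,\ 0\Big)+o(1)=e^{\int_t^La(\gamma)}\,\big(e^{it\Lambda}e_j,0\big)+o(1).$$
This proves the second claim.

We have $B^*(w_+,w_-)=b(w_++w_-)/\sqrt2$. By (F2) and (F3),
$$\|B^*\psi_j(t)\|\to2^{-1/2}\,|b(\gamma(t))|\,e^{\int_t^La(\gamma)} .$$
The limit is zero on each $(z_m,z_m+H)$. By dominated convergence, these intervals contribute $o(1)$ to $r_L(\psi_j)$.

On each of the finitely many intervals $I=I_m\cap[0,L]$ of positive length, the input is a constant of norm at most $|I|^{-1/2}$. The operator $\int_IS(L-t)^*dt$ maps $X$ boundedly into the domain of $A^*$, so it is compact. Hence $\int_I\psi_j(t)\,dt\to0$, and these intervals also contribute $o(1)$. ∎

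### 4.5 Stability analysis

A pattern shields $\gamma$ exactly when all the attempts with index in
$$J_H(\gamma):=\{k\ge0:\ \gamma(t)\in\Omega\text{ for some }t\in(k\Delta,k\Delta+H)\}$$
fail. The *price* of $\gamma$ is the upper uniform density of this set,
$$\pi_H(\gamma):=\lim_{l\to\infty}\ \max_{k\ge0}\ \frac{\#\big(J_H(\gamma)\cap[k,k+l)\big)}{l}.$$

**Theorem 2.** Consider the process (9) on a compact connected manifold without boundary, with $\Omega\neq\emptyset$. Let $0<H\le\infty$.

(i) For all DoS parameters with $\theta<1$,
$$\lambda(H)=\max\{\bar a(\gamma):\ \gamma\text{ is shielded}\},$$
with value $-\infty$ if no ray is shielded.

(ii) A stabilizing controller exists if and only if $\lambda(H)<0$. If $\lambda(H)\ge0$, there are a pattern and a bounded disturbance for which no bounded $H$-feasible input keeps the state bounded from $x_0=0$.

(iii) The tolerance is
$$\theta^*(H)=\inf\{\pi_H(\gamma):\ \bar a(\gamma)\ge0\},$$
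with value $1$ if there is no such ray.

*Proof.* **(i)** We first check that $\mathcal R=X$. Let $\phi\perp\mathcal R$, and write $S(t)^*\phi=(p_1,p_2)$ in the original coordinates. Computing $A^*$ shows that $\partial_tp_2=\Lambda^2p_1+2ap_2$ and that $p_2$ solves (9) with $u=0$. Moreover $p_2$ vanishes on $(0,\infty)\times\Omega$.

We use the following unique continuation theorem (Robbiano, 1991; Tataru, 1995). On a compact connected manifold, a smooth solution of a wave equation with smooth time-independent coefficients is zero if it vanishes on a nonempty open set for a sufficiently long time. Applied to time mollifications of $p_2$, it gives $p_2=0$. Hence $p_1=0$ and $\phi=0$. Thus $\lambda_u=-\infty$.

Let $\lambda^\circ$ be the supremum of $\bar a$ over shielded rays. Suppose $\lambda$ is achieved and $z$ shields $\gamma$. In (11) take $d=0$ and $x_0=\psi(0)/\|\psi(0)\|$. Then (4) gives
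$$\|\psi(0)\|\le M\big(e^{\lambda L}\|\psi\|+C_L\,r_L(\psi)\big)\qquad(\psi\in X), \tag{12}$$
where $C_L$ depends only on $L$ and $\lambda$. By Lemma 5, $\exp\int_0^La(\gamma)\le Me^{\lambda L}$ for every $L$. So $\bar a(\gamma)\le\lambda$, and $\lambda(H)\ge\lambda^\circ$.

Conversely, Lemma 4 and Theorem 1 give $\lambda(H)<\lambda$ whenever $\lambda$ strictly exceeds the growth rate of each shielded ray. Hence $\lambda(H)\le\lambda^\circ$. If $\lambda^\circ$ were finite and not attained, the choice $\lambda=\lambda^\circ$ would give $\lambda(H)<\lambda^\circ$, which is impossible.

**(ii)** Sufficiency is Remark 1. Let $\lambda(H)\ge0$. By (i), some $z$ shields a ray $\gamma$ with $\bar a(\gamma)\ge0$.

Consider the Banach space of triples $(d,u,x)$ solving (1) from $x_0=0$, with $d$ and $x$ bounded and continuous, and $u$ bounded and $H$-feasible for $z$. Suppose that every bounded continuous $d$ occurs in such a triple. By the open mapping theorem, $u$ and $x$ can then be chosen with
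$$\sup_t\big(\|x(t)\|+\|u\|_{L^2(t,t+1)}\big)\le C\sup_t\|d(t)\|.$$

Take $d(t)=\psi_j(t)/\|\psi_j(t)\|$ on $[0,L]$, constant afterwards. Letting $j\to\infty$ in (11) gives
$$\int_0^L\exp\Big(\int_t^La(\gamma)\Big)dt\le C\qquad\text{for all }L .$$
With $g(t)=\exp(-\int_0^ta(\gamma))$, this reads $\int_0^Lg\le Cg(L)$. So $\int_0^Lg$, and with it $g(L)$, grows at least like $e^{L/C}$. Then $\bar a(\gamma)\le-1/C$, a contradiction.

**(iii)** By (2), a shielded ray has $\pi_H(\gamma)\le\theta$. If $\theta$ is below the stated infimum, every shielded ray therefore has $\bar a<0$, and $\lambda(H)<0$ by (i).

Conversely, let $\bar a(\gamma)\ge0$ and $\pi_H(\gamma)<\bar\theta\le1$. Advance $\gamma$ by a multiple of $\Delta$ so that $0\notin J_H(\gamma)$. This changes neither $\bar a$ nor $\pi_H$. Place a pulse at each $k\Delta$ with $k\in J_H(\gamma)$.

This attack shields $\gamma$. It satisfies Assumption 1 for any $\Delta/\tau_D\in(\pi_H(\gamma),\bar\theta)$ and large $\eta$. It satisfies Assumption 2 with $\kappa=0$ and any $T$. So $\lambda(H)\ge0$ for some parameters with $\theta<\bar\theta$. ∎

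**Remark 2.** The lower bounds use one fixed pattern. For (9), advance knowledge of the attack therefore improves neither the rate nor the tolerance. Lebeau's (1996) formula for a fixed damping involves both ray averages and the spectral abscissa. No spectral term appears in (i), because Theorem 1 removes it. ∎

**Remark 3.** The same limit appears in finite-dimensional models of high order. Let $a,q$ be constant, and project (9) onto its first $k$ spatial modes. If $\lambda>\lambda(H)$, all these truncations achieve (4) with a common $M$, by projecting the solution of (9). If $\lambda<\lambda(H)$, their best constants tend to infinity with $k$. Otherwise (12) would hold on a dense subspace, hence on $X$, and Lemma 5 would give $\lambda(H)\le\lambda$. ∎

## 5. Examples

### 5.1 A gap that closes at a finite horizon

Let $\mathcal M$ be a circle of length $\ell$ and $\Omega$ an arc of length $r$. Assume that $\int a\ge0$ and that $\Delta/\ell$ is irrational. Every ray has $\bar a\ge0$. Also, $k\in J_H(\gamma)$ exactly when $\gamma(k\Delta)$ lies in a certain arc of length $\min\{\ell,r+H\}$. Irrational rotations equidistribute uniformly in the starting point, so
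$$\theta^*(H)=\min\Big\{1,\frac{r+H}{\ell}\Big\}.$$
This value does not depend on how unstable the process is. Below it, every decay rate is achievable.

### 5.2 A gap that never closes

Let $\mathcal M=\mathbb R^2/\mathbb Z^2$ and $\Omega=\{0<\xi_2<r\}$ with $0<r<1$. Let $a=a(\xi_2)$ be negative outside $\Omega$, with $\int_0^1a\ge0$.

**Proposition 1.** For this process:

(i) $\theta^*(\infty)=1$, whereas $\theta^*(H)=r$ for every finite $H\ge\Delta$.

(ii) For pulse attacks ($\kappa=0$, $T=\infty$) with fixed $\theta\in(r,1)$, the infimum of the stabilizing horizons is
$$\Big(1-\frac r\theta\Big)Q+O(1)\qquad\text{as }\eta\to\infty .$$

*Proof.* Rays that never meet $\Omega$ are horizontal and have $\bar a<0$. So $\theta^*(\infty)=1$. Horizontal rays in $\Omega$ have price $1$.

Every non-horizontal ray has $\bar a=\int_0^1a\ge0$, and its vertical motion has some period $P\ge1$. All such periods occur. For this ray, $J_H$ consists of the attempts in a $P$-periodic family of open intervals of length $rP+H$. If these intervals overlap, then $\pi_H=1$. Otherwise
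$$r+\frac{H-\Delta}{P}\le\pi_H\le r+\frac{H+\Delta}{P}. \tag{13}$$
Letting $P\to\infty$ proves (i).

For (ii), let $H>\Delta$ and suppose that a ray with $\bar a\ge0$ is shielded. Then $\pi_H\le\theta<1$, and (13) gives $P\ge(H-\Delta)/(\theta-r)$. A run of $l$ consecutive pulses satisfies $l\le\eta+\theta l$, that is, $l\Delta\le Q$. Hence
$$Q\ge rP+H-\Delta\ge\frac{\theta(H-\Delta)}{\theta-r}.$$
So every $H>(1-r/\theta)Q+\Delta$ is stabilizing.

Conversely, take a ray with $P=(\eta-\theta)\Delta/(\theta(1-\theta))$, which is at least $1$ for large $\eta$. Suppose that
$$H\le(\theta-r)P-\Delta=\Big(1-\frac r\theta\Big)Q-\frac{1-r}{1-\theta}\Delta .$$
The slots $[k\Delta,(k+1)\Delta)$ with $k\in J_H$ then lie in a $P$-periodic set $W$ having one interval of length $\theta P$ per period. Choose the phase of the ray so that $0\notin W$, and jam $J_H$ with pulses. The number of pulses in $[\tau,t)$ is at most
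$$\frac{|W\cap[\tau,t+\Delta]|}{\Delta}\le\frac{\theta(t-\tau+\Delta)+\theta(1-\theta)P}{\Delta}=\eta+\frac{t-\tau}{\tau_D}.$$
The attack is admissible, so $H$ is not stabilizing. ∎

Thus the linear growth in $Q$ in (3) cannot be avoided for this process. Unless the burst parameters are bounded, no finite horizon approaches the co-located tolerance. The gap $1-r$ can be arbitrarily close to one.

### 5.3 Boundary actuation

Theorem 1 also applies to a transport loop with a scalar boundary input,
$$\partial_tw+\partial_\xi w=Ew,\qquad w(t,0)=\varrho\,w(t,\ell)+u(t),\qquad X=L^2(0,\ell).$$

**Proposition 2.** Let $|\varrho|\ge1$, let $E$ be compact, and assume that $\mathcal R=X$ and that $\Delta/\ell$ is irrational. Then $\theta^*(H)=\min\{1,H/\ell\}$.

*Proof.* By Corollary 1(ii), we may compute $\lambda_e$ with $E=0$. The inflow $g(t)=w(t,0)$ then obeys $g(t)=\varrho g(t-\ell)+u(t)$, and the state at time $t$ is $g$ on $(t-\ell,t)$.

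Let $\theta<H'/\ell$ with $H'<\min\{H,\ell\}$. For each phase $s$, the attempts with $s-k\Delta\in(0,H')$ modulo $\ell$ have density $H'/\ell$, uniformly in $s$. By (2), one of them succeeds before a fixed time. Apply $u=-\varrho g(t-\ell)$ on $\bigcup_m[z_m,z_m+H')$ and zero elsewhere. This brings every phase to zero in a fixed time. So $\lambda_e(H')=-\infty$, and Theorem 1 gives $\lambda(H)=-\infty$.

Now let $H+\epsilon<\ell$ with $\epsilon>0$, and put $I=(-\epsilon,0)$. Jam with pulses the attempts for which $(k\Delta,k\Delta+H)$ meets $I+\ell\mathbb Z$. They have uniform density $(H+\epsilon)/\ell$. Every feasible input is then constant on each $I+j\ell$, $j\ge1$.

Take as initial data an orthonormal sequence $e_i$ of zero-mean functions supported in $I$. On $I+j\ell$, the inflow is a translate of $\varrho^je_i$ plus a constant. The state $x(z_N)$ contains one whole such interval. Its inner product with the corresponding translate of $e_i$ has modulus $|\varrho|^j\ge1$.

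These translates tend weakly to zero and the states are bounded. Hence $\liminf_i\operatorname{dist}(x(z_N),F)\ge1$ for every finite-dimensional $F$. Thus $\lambda(H)\ge\lambda_e(H)\ge0$ whenever $\Delta/\tau_D>(H+\epsilon)/\ell$ and $\eta$ is large. Letting $\epsilon\to0$ completes the proof. ∎

## 6. Concluding remarks

For linear processes, the robustness lost through a finite prediction horizon is decided modulo finite-dimensional errors. For waves on closed manifolds, the tolerance is the least fraction of packets that must be jammed to shield a non-decaying ray. The gap may vanish for every horizon, close at a finite horizon, or persist for all finite horizons.

The results leave several issues open. Packets are waveforms of unlimited resolution, so limits on samples or bits are not addressed. The constant $M$ in Theorem 1 is not estimated and may be large. Output feedback, separately jammed channels and ray formulas for domains with reflecting boundaries are not treated.

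## Appendix A. Proof of Lemma 3

First let $c$ be independent of time. In the coordinates $w_\pm$, the generator is
$$A_c=A_c^0+\begin{pmatrix}0&c\\c&0\end{pmatrix}+E_0,\qquad A_c^0=\operatorname{diag}(i\Lambda+c,\,-i\Lambda+c).$$
Here $E_0$ comes from the term $(1-q)w$ and is compact. Put
$$K=\frac i2\begin{pmatrix}0&c\Lambda^{-1}\\-c\Lambda^{-1}&0\end{pmatrix}.$$
This operator is compact and preserves the domain of $A_c$. Since $[\Lambda,c]$ is bounded, the commutator $[A_c^0,K]$ equals $-\begin{pmatrix}0&c\\c&0\end{pmatrix}$ up to a compact operator. Therefore $E_1=A_c(I+K)-(I+K)A_c^0$ extends to a compact operator.

Duhamel's formula gives
$$e^{tA_c}(I+K)-(I+K)e^{tA_c^0}=\int_0^te^{(t-s)A_c}E_1e^{sA_c^0}\,ds .$$
The right-hand side is compact, as in the proof of Corollary 1. So $e^{tA_c}-e^{tA_c^0}$ is compact. Multiplying finitely many such factors gives the same conclusion for piecewise constant $c$.

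The diagonal entries of the decoupled propagator are $e^{\pm it\Lambda}P_\pm(t)$, where
$$\dot P_\pm=\big(e^{\mp it\Lambda}c(t)e^{\pm it\Lambda}\big)P_\pm,\qquad P_\pm(0)=I.$$
The coefficient lies in $\mathcal A$ by (F2). It is piecewise norm continuous because $[\Lambda,c]$ is bounded. Hence this is a linear differential equation in the Banach algebra $\mathcal A$, and its solution is invertible there.

Applying $\sigma$ gives a scalar equation whose solution is the stated symbol. The formula for the essential norm follows from (F1), since the time reversal of a ray is a ray. ∎
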